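# Harmful and Optimal Refitting for Differentially Private Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

The MWEM algorithm is analyzed with one update per measurement, but it is run with its synthetic data refitted to all earlier measurements. We show that refitting to convergence can increase the number of records it needs exponentially. We also show that one damping term makes refitting nearly optimal for every query set, both in the number of measurements and, among mechanisms that rely only on the sensitivity of individual queries, in error.

## 1 Introduction

Many algorithms for private synthetic data repeat three steps: select a query that the current approximation answers badly, measure it with noise, and correct the approximation. The model for these is MWEM, due to Hardt, Ligett and McSherry [HLM12]. Its analysis uses each measurement once. Its experiments replay the old measurements many times, a variation that its authors regard as harmless and useful but of no help to the worst-case bound. Later systems go further and solve a least-squares problem in every round [MSM19, MMSM22].

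In this work we ask what refitting does to the guarantees of MWEM on a given query set. The answer depends on how the noise is treated. An exact fit can destroy the guarantees. A suitably damped fit makes the algorithm exploit the structure of the queries without being told what that structure is.

### 1.1 Our Results

Let $D$ be the domain, $Q$ the query set and $n$ the number of records. Errors are fractions of $n$.

1. **Exact refitting can be exponentially harmful.** There are instances of size $\mathrm{poly}(N)$ on which MWEM needs $O(\log^2N/\varepsilon)$ records, while MWEM with least-squares refitting needs $N^{0.49}/\varepsilon$, whatever the number of rounds (Theorem 3.1).

2. **Damped refitting takes nearly the fewest measurements possible.** For every $Q$, after $O(m\log(2m)\log|D|)$ noisy measurements it is as accurate, up to the noise level, as the best $m$-bit summary of the data (Theorem 2.2). On range queries its error falls like $1/T$ in the number $T$ of measurements, where the known bound is $1/\sqrt T$.

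3. **Damped refitting is nearly the most accurate mechanism of its kind.** Call a mechanism *generic* if its privacy rests only on each query having low sensitivity. For every $Q$ and $n$, our polynomial-time algorithm matches every generic mechanism, up to a polylogarithmic factor in $\varepsilon$ (Theorem 2.4). This holds under both pure and concentrated privacy.

The algorithm also answers adaptively chosen queries. There it attains in polynomial time the small-dataset bound that Nikolov, Tang and Ullman [NTU26] obtained from the exponential-time median mechanism.

The restriction in the third result is needed. Mechanisms that use the joint sensitivity of the queries, such as the matrix mechanism, are not generic and can be more accurate.

## 2 Our Approach

We keep the selection and measurement steps of MWEM and change the correction step. Subsection 2.1 fixes the privacy notions, Subsection 2.2 gives the update rule, and Subsection 2.3 states the algorithm and its guarantees.

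### 2.1 Privacy and Generic Mechanisms

A dataset of $n\ge2$ records is identified with its empirical distribution $B$ on $D$. The size $n$ is public, and neighboring datasets differ in one record. A query is a function $q:D\to[-1,1]$, with answer $q(A)=\sum_xq(x)A(x)$ and sensitivity $2/n$. We write $Q(A)$ for the vector of all answers. The *error* of $A$ is $\|Q(A)-Q(B)\|_\infty$.

Let $U$ be the uniform distribution and $\mathrm{RE}$ the relative entropy. We assume $|D|\ge3$ and put $L=\ln|D|$.

To treat two notions together, call a mechanism $(\varepsilon,1)$-private if it is $\varepsilon$-differentially private. Call it $(\varepsilon,2)$-private if it is $\varepsilon^2/2$-zCDP, meaning that on neighboring inputs the Rényi divergence of each order $\gamma>1$ is at most $\gamma\varepsilon^2/2$. We use the following facts [BS16].

- An $(\varepsilon,1)$-private mechanism is $(\varepsilon,2)$-private.
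- Under adaptive composition of $(\varepsilon_i,p)$-private steps, the quantities $\varepsilon_i^p$ add.
- For inputs joined by a chain of $g$ neighbors, the guarantee holds with $g\varepsilon$ in place of $\varepsilon$.

**Definition 2.1.** A mechanism is *generic* and $(\varepsilon,p)$-private if it has the form $G(Q(B))$, where $G$ is a randomized map on $[-1,1]^Q$ that is $(\varepsilon,p)$-private when any two vectors within $\ell_\infty$ distance $2/n$ count as neighbors.

The net mechanism [BLR08], the median mechanism [RR10], private multiplicative weights [HR10] and MWEM all have privacy proofs of this form.

### 2.2 The Damped Update Rule

Suppose that queries $q_1,\dots,q_t$ have been measured, with results $y_1,\dots,y_t$. Multiplicative updates produce distributions
$$A_\theta(x)\propto\exp\Big(\sum_{j\le t}\theta_jq_j(x)\Big).$$
Replaying measurement $j$ adds a multiple of $y_j-q_j(A_\theta)$ to $\theta_j$. If noise has made the measurements inconsistent, repeated replays can drive $\theta$ to infinity. We fix $\lambda>0$ and use instead
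$$\theta_j\leftarrow\theta_j+\frac{y_j-q_j(A_\theta)-\theta_j/\lambda}{1+1/\lambda}.\tag{1}$$
This is coordinate ascent on the strongly concave function
$$F(\theta)=\sum_j\theta_jy_j-\ln\mathbb E_{x\sim U}\,e^{\sum_j\theta_jq_j(x)}-\frac{\|\theta\|_2^2}{2\lambda}.$$
The *damped fit* $A_t$ is the distribution $A_\theta$ at the maximizer, where
$$\theta_j=\lambda\,(y_j-q_j(A_t))\quad\text{for all }j\le t.\tag{2}$$
In particular $A_0=U$. By Lemma A.1, $A_t$ minimizes $\mathrm{RE}(A\|U)+\frac\lambda2\sum_{j\le t}(y_j-q_j(A))^2$.

### 2.3 The Complete Algorithm

Figure 1 gives the algorithm. It finds a suitable number of rounds by doubling.

---

**Inputs:** dataset $B$, queries $Q$, parameters $\varepsilon,\beta\in(0,1]$ and $p\in\{1,2\}$.

Let $J=\lceil2\log_2n\rceil+1$ and $\ell=\ln(8n^2|Q|/\beta)$. Define
$$\varepsilon_T=\varepsilon/(2TJ)^{1/p},\qquad\sigma_T=4\ell/(\varepsilon_Tn).$$

For each phase $T=1,2,4,\dots,2^{J-1}$, start afresh with $A_0=U$ and $\lambda=2L/(T\sigma_T^2)$. For $t=1,\dots,T$:

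1. *Select* $q_t\in Q$ with probability proportional to $\exp(\varepsilon_Tn\,|q(A_{t-1})-q(B)|/4)$.
2. *Measure* $y_t=q_t(B)+\mathrm{Lap}(2/(\varepsilon_Tn))$, clipped to $[-1,1]$.
3. *Stop* and output $A_{t-1}$ if $|y_t-q_t(A_{t-1})|\le9\sigma_T$.
4. *Refit:* let $A_t$ be the damped fit to the measurements of this phase.

If no phase stops, output $U$.

**Figure 1:** Damped MWEM.

---

#### 2.3.1 Formal Guarantees

**Theorem 2.1.** *Damped MWEM is generic and $(\varepsilon,p)$-private.*

*Proof.* Steps 1 and 2 are the exponential and Laplace mechanisms. They see only $Q(B)$, and each is $\varepsilon_T$-differentially private when every answer may move by $2/n$. Each of the $J$ phases contributes at most $2T\varepsilon_T^p=\varepsilon^p/J$. ∎

Accuracy depends on two parameters of $Q$. For $S\subseteq D$, let $K_S$ be the convex set of answer vectors of distributions on $S$.

- $\mathrm{opt}_m$ is the least $\alpha$ such that every $K_S$ with $|S|\le m+1$ can be covered by $2^m$ balls of $\ell_\infty$ radius $\alpha$. No $m$-bit summary achieves smaller error on all distributions, even without privacy.
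- $d_m$ is the largest value of $|\det M|^{1/k}$ over $k\times k$ submatrices $M$ of the matrix $(q(x))$, with $1\le k\le m$.

Let $R(T)$ be the smallest of the following quantities:
$$\mathrm{opt}_m\qquad\text{for }m\ge1\text{ with }1000\,mL\log_2(2m)\le T,\tag{3}$$
$$d_m\Big(7\sqrt{\frac L{mT}}+\frac{14L\log_2(2m)}T\Big)\qquad\text{for }1\le m\le T.\tag{4}$$
The function $R$ is nonincreasing. Our main tool is deterministic and allows any choice of queries.

**Theorem 2.2.** *Let $q_1,\dots,q_T\in Q$ and let $|y_t-q_t(B)|\le\sigma$ for all $t$. With $\lambda=2L/(T\sigma^2)$, the damped fits satisfy*
$$\min_{t\le T}|y_t-q_t(A_{t-1})|\le R(T)+7\sigma.$$

The proof is in Appendix A. The usual analysis counts the progress of each round separately. After refitting, a new correction preserves all earlier ones, so the corrections form a triangular system. Its determinant is the product of the observed discrepancies, and we bound it by the minors of $Q$.

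Taking $m=1$ in (4) recovers the rate $\sqrt{L/T}$ of [HLM12]. To interpret (3), suppose that each selected query is within $\sigma$ of the worst one. Then after $O(mL\log(2m))$ rounds, the iterate with the smallest observed discrepancy has error at most $\mathrm{opt}_m+9\sigma$.

Compare any algorithm whose output is determined by $k$ queries from $Q$ and their measured values, written with $b$ bits each. It is an $m$-bit summary for $m=k(b+\lceil\log_2|Q|\rceil)$, even if it chooses its queries with full knowledge of $B$. So it can save only logarithmic factors in the number of measurements.

**Theorem 2.3.** *With probability at least $1-\beta$, damped MWEM has error at most*
$$22\min_{T\in\mathbb N}\max\{R(T),\sigma_T\}.$$

*Proof.* There are fewer than $4n^2$ rounds. In each, the selected score is more than $\sigma_T$ below the best with probability at most $|Q|e^{-\ell}$, and the noise exceeds $\sigma_T$ with probability $e^{-2\ell}$. With probability $1-\beta$ neither ever happens. An output in phase $T$ then has error at most $11\sigma_T$. By Theorem 2.2, any phase with $R(T)\le\sigma_T$ stops if it is reached.

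Given $T_0$, let $T\ge T_0$ be the least power of two with $\sigma_T\ge R(T_0)$. Then $\sigma_T\le2\max\{R(T_0),\sigma_{T_0}\}$. Either the algorithm stops by phase $T$, or $T$ lies beyond the last phase. In the latter case $\sigma_T>2$ and the bound is trivial. ∎

No generic mechanism does much better, on any query set.

**Theorem 2.4.** *Let $\Lambda=10\ell\,(L\ell^3)^{1/p}$. Suppose that some generic $(\varepsilon/\Lambda,p)$-private mechanism has error at most $\alpha$ with probability at least $1/2$ on every dataset of $n$ records. Then damped MWEM has error $O(\alpha+\Lambda/(\varepsilon n))$ with probability at least $1-\beta$.*

The additive term is the scale of the noise that the competitor would add to a single query. The proof is in Appendix B.

For explicit bounds, let
$$\mathrm{hdisc}(Q,m)=\max_{|S|\le m}\ \min_{\chi\in\{\pm1\}^S}\ \max_{q\in Q}\Big|\sum_{x\in S}\chi(x)q(x)\Big|.$$
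The determinant bound of [LSV86] states that $d_m\le2\,\mathrm{hdisc}(Q,m)$. With $m=\lceil T/L\rceil$, (4) gives
$$R(T)\le21\,d_m\frac{L\log_2(2m)}T\le42\,\mathrm{hdisc}(Q,m)\frac{L\log_2(2m)}T.\tag{5}$$

**Corollary 2.5.** *Let $h=\max\{1,\mathrm{hdisc}(Q,n)\}$. With probability at least $1-\beta$, the error is*
$$O\Big(\Big(\frac{hL\,\ell^p\log^2n}{(\varepsilon n)^p}\Big)^{1/(p+1)}\Big).$$

*Proof.* For $T\le nL$, (5) gives $R(T)\le42hL\log_2(2n)/T$. For larger $T$, (4) with $m=1$ gives $R(T)\le21/\sqrt n\le\sigma_T$. Now balance the two terms in Theorem 2.3. ∎

#### 2.3.2 Running Time

Selection costs $O(|Q||D|)$ operations per round. Section 4 shows that polynomially many applications of (1) compute each fit accurately enough. The total time is polynomial in $n$, $|Q|$ and $|D|$. The algorithm never computes $\mathrm{opt}_m$ or $d_m$.

#### 2.3.3 Variations

**Interactive queries.** Suppose that $k$ queries arrive one at a time and are chosen adaptively. Use $k$ for $|Q|$ in $\ell$, and use $\sigma'_T=8\sigma_T$ in the definition of $\lambda$.

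As in [HR10, GRU12], replace selection by the AboveThreshold test [DR14, §3.6], applied to $|q(A)-q(B)|$ with parameter $\varepsilon_T$ and threshold $12\sigma'_T$. A query reported below the threshold is answered from the current fit. A query reported above it is measured and answered by its measurement, after which we refit and restart the test. A phase ends after $T$ measurements. Once $\sigma'_T>1$, we answer $0$.

The privacy accounting is unchanged. With probability $1-\beta$, all tests and measurements are accurate to $\sigma'_T$. Every answer in phase $T$ then has error at most $13\sigma'_T$, and every measured discrepancy is at least $10\sigma'_T$. By Theorem 2.2, a phase with $R(T)\le\sigma'_T$ never ends. Hence Theorems 2.3 and 2.4 and Corollary 2.5 hold up to constants, with $Q$ the set of queries that were actually asked.

**Exact feedback.** Suppose there is no privacy constraint and each true answer is revealed after it is predicted. Predict with the maximum-entropy distribution consistent with the past. Appendix A shows that the total absolute error on any sequence from $Q$ is $O(\max_md_m\cdot\log^3|D|)$. For intervals this is $O(\log^3|D|)$. The previous bound for this predictor was $O(\sqrt{|D|\log|D|})$ [SPR26].

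### 2.4 Related Work

The analyses of [HR10, GRU12, HLM12] allow $O(L/\alpha^2)$ multiplicative updates for error $\alpha$, whatever the queries are. McKenna, Sheldon and Miklau [MSM19] observed that replaying all measurements in a batch is mirror descent on the squared residuals, and they made the least-squares fit scalable. Liu, Vietri and Wu [LVW21] refit by maximum entropy with a tolerance. We know of no earlier bound for these methods that is near-optimal for each query set.

Roth [Roth10] and Błasiok et al. [BBNS19] bound private error through shattering and covering parameters. The closest result to Corollary 2.5 is Theorem 1.3 of [NTU26]. It gives the same interactive bound for counting queries, up to factors of $\log n$, by running the median mechanism on a cover of exponential size. Nikolov and Tang [NT26] answer adaptive queries with error governed by the factorization norm of the whole query matrix, which is nearly optimal for large datasets. Fitzsimons [Fit26] attains the worst-case square-root rate under pure privacy. These last two mechanisms use more than the sensitivity of single queries, and Theorem 2.4 does not compete with them.

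The damped fit is maximum entropy with a Gaussian prior [CR00, DPS07]. Refitting all past constraints is the totally corrective update of Kivinen and Warmuth [KW99]. Theorem 3.1 is similar in spirit to the lower bound for unregularized LPBoost [WGR07], although our failure is caused by measurement noise.

Our proofs borrow several ideas. Lemma A.1 is a form of Csiszár's Pythagorean identity [Csi75]. Triangular determinants and volumes are used to analyze greedy approximation in [DPW13, SX22, LS23]. Those arguments work in a fixed norm, whereas relative entropy supplies a norm that changes with the iterate. We control the change by Rademacher–Menshov chaining. Appendix B is a packing argument in the manner of [HT10, BS16].

## 3 Evaluation

We evaluate the algorithm by proof and report no experiments. We first specialize its guarantees, and then show that neither damping nor refitting can be dropped.

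### 3.1 Range Queries and Halfspaces

Intervals form a totally unimodular matrix, so $d_m\le1$. In fixed dimension $c$, axis-parallel boxes have $\mathrm{hdisc}(Q,m)=O(\log^{c-1/2}m)$ [Nik17], and halfspaces have $\mathrm{hdisc}(Q,m)=O(m^{1/2-1/(2c)})$ [Mat95]. Inequality (5) and Theorem 2.3 give the following errors, up to logarithmic factors.

| Queries | $R(T)$ | Pure privacy | zCDP |
|---|---|---|---|
| Arbitrary, as in [HLM12] | $T^{-1/2}$ | $(\varepsilon n)^{-1/3}$ | $(\varepsilon n)^{-1/2}$ |
| Halfspaces | $T^{-(c+1)/(2c)}$ | $(\varepsilon n)^{-(c+1)/(3c+1)}$ | $(\varepsilon n)^{-(c+1)/(2c+1)}$ |
| Boxes | $T^{-1}$ | $(\varepsilon n)^{-1/2}$ | $(\varepsilon n)^{-2/3}$ |

### 3.2 Refitting Without Damping

*Least-squares MWEM* runs $T$ rounds of selection and measurement with parameter $\varepsilon/(2T)$, as in [HLM12]. Its iterate $A_t$ has maximum entropy among the distributions that minimize $\sum_{j\le t}(q_j(A)-y_j)^2$. Its output may be any mixture of the iterates chosen from the transcript, such as the last iterate or the average.

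**Theorem 3.1.** *For every large $N$ there is a set of at most $N^{31}$ queries on a domain of size at most $2N^2$ with the following property. If $\varepsilon n\le N^{0.49}$, then for every $T$ there is a dataset of $n$ records on which least-squares MWEM has error at least $1/3$ with probability $1-o(1)$. The $o(1)$ term depends only on $N$.*

On the same instance the original MWEM has error $O((\log^2N/(\varepsilon n))^{1/3})$, and damped MWEM matches this up to logarithms.

The proof is in Appendix C. When the mean of a numerical attribute is near the bottom of its range, its noisy measurement often falls below that range. Least squares then puts nearly all mass on the smallest value not yet ruled out, and later measurements rule out one value at a time. The theorem concerns refitting to convergence. It does not cover the reference code of [HLM12], which stops after 100 passes.

### 3.3 Updating Without Refitting

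Call a step $A_t\propto A_{t-1}e^{\eta_tq_t}$ *corrective* if $q_t(A_t)$ lies between $q_t(A_{t-1})$ and $q_t(B)$. This includes the noiseless MWEM step and the exact fit to the newest query.

**Proposition 3.2.** *For every $T$ there is an instance with $|D|=O(\sqrt T)$ and all $d_m=1$ on which every mixture of the iterates of $T$ corrective steps from $U$ has error $\Omega(T^{-1/2})$.*

On this instance $R(T)=O(\log^2T/T)$.

*Proof.* Let $D=X\cup Y\cup\{1,\dots,2k\}$ with $|X|=|Y|=2k$. The queries are the indicators of $X\cup\{j\}$, and their matrix is totally unimodular. Let $B$ agree with $U$ on $X\cup Y$ and put mass $1/(3k)$ on each odd $j$. Then $\mathrm{RE}(B\|U)<1$, and every true answer $b$ lies in $[1/3,2/3]$.

Let $\phi(v)$ be the binary relative entropy from $b$ to the probability whose log-odds exceed those of $b$ by $v$. It is convex with $\phi(0)=0$. A corrective step therefore lowers $\mathrm{RE}(B\|A)$ by at least $\phi(-\eta_t)=\Omega(\min\{\eta_t^2,|\eta_t|\})$. It follows that $\sum_t|\eta_t|=O(\sqrt T)$.

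Suppose a mixture $A$ has error below $1/(12k)$. Then $A(2i-1)-A(2i)>1/(6k)$ for all $i$. At least $k/2$ indices have $A(2i)\le2/k$, and for these $A(2i-1)/A(2i)>13/12$. For each such $i$, some iterate has at least this ratio, so the steps on queries $2i-1$ and $2i$ have total size at least $\ln(13/12)$. Thus $k=O(\sqrt T)$. Taking $k$ to be a large multiple of $\sqrt T$ proves the claim. ∎

## 4 An Efficient Implementation

Fix a phase and write $\sigma=\sigma_T$. We may assume $1/n\le\sigma\le1$, since for larger $\sigma$ the phase stops before any refit. To refit, give the new measurement coefficient $0$. Then apply (1) to any coordinate with $|\partial_jF|>\tau:=\sigma^2/\sqrt{2L}$, until none remains.

Along a coordinate, the second derivative of $F$ is at least $-(1+1/\lambda)\ge-(1+T)$. So each update raises $F$ by at least $\tau^2/(2+2T)$. The function starts at $0$ and is unchanged by appending a zero coefficient. By Jensen's inequality it never exceeds $2\lambda T=4L/\sigma^2$. A phase therefore makes $O(L^2T/\sigma^6)$ updates, each costing $O(T|D|)$ operations.

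Let $\theta^*$ be the maximizer. When the updates end, strong concavity gives
$$\mathrm{RE}(A_t\|A_\theta)+\frac{\|\theta-\theta^*\|_2^2}{2\lambda}=F(\theta^*)-F(\theta)\le\frac\lambda2\|\nabla F(\theta)\|_2^2\le\frac{\sigma^2}2.$$
By Pinsker's inequality, $\|A_\theta-A_t\|_1\le\sigma$. Theorem 2.2 applies to whatever queries the implementation selects, so the computed fits satisfy it with $8\sigma$ in place of $7\sigma$. The thresholds in Section 2.3 allow for this, and the remaining guarantees are unchanged.

## 5 Conclusions

Refitting changes what can be proved about MWEM in both directions. Carried to convergence, it can lose the logarithmic dependence on the size of the instance. Damped at the noise level, it gives one algorithm that is nearly the best generic mechanism for every query set. We have not optimized the logarithmic factors, and we leave open the corresponding question for algorithms that measure a whole marginal in each round.

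## Appendix A: Proof of Theorem 2.2

The proof has three parts. A potential function bounds the total movement of the fits. We then find one weighted Euclidean norm in which a run of consecutive movements is small. Finally we bound the determinant of the triangular system that those movements form.

Define $z_t\in\mathbb R^T$ by $z_t(j)=y_j-q_j(A_t)$ for $j\le t$, and $z_t(j)=0$ otherwise. Put
$$\Phi(A,z)=\mathrm{RE}(A\|U)+\tfrac\lambda2\|z\|_2^2,\qquad\Phi_t=\Phi(A_t,z_t).$$

**Lemma A.1.** *If a distribution $A$ and a vector $z$ satisfy $q_j(A)+z(j)=y_j$ for all $j\le s$, then*
$$\Phi(A,z)-\Phi_s=\mathrm{RE}(A\|A_s)+\tfrac\lambda2\|z-z_s\|_2^2.$$

*Proof.* By (2), $\ln(A_s/U)$ equals $\lambda\sum_{j\le s}z_s(j)q_j$ plus a constant. Also $q_j(A)-q_j(A_s)=z_s(j)-z(j)$ for $j\le s$. Hence
$$\mathrm{RE}(A\|U)-\mathrm{RE}(A_s\|U)-\mathrm{RE}(A\|A_s)=\sum_x(A(x)-A_s(x))\ln\frac{A_s(x)}{U(x)}=-\lambda\langle z_s,z-z_s\rangle.$$
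Add the identity $\frac\lambda2(\|z\|_2^2-\|z_s\|_2^2-\|z-z_s\|_2^2)=\lambda\langle z_s,z-z_s\rangle$. ∎

The rest of the argument uses only three properties.

- **(P1)** $q_j(A_t)+z_t(j)=y_j$ for $j\le t$, and $z_t(j)=0$ for $j>t$.
- **(P2)** $\mathrm{RE}(A_t\|A_s)+\frac\lambda2\|z_t-z_s\|_2^2\le\Phi_t-\Phi_s$ for $s<t$.
- **(P3)** $\Phi_T-\Phi_0\le2L$.

The first holds by definition and the second by Lemma A.1. For the third, apply the lemma to $B$ and the vector of measurement errors. This gives $\Phi_T\le L+\lambda T\sigma^2/2=2L$.

**Lemma A.2.** *If $\Phi_{s+m}-\Phi_s\le\kappa$, there is a distribution $w$ on $D$ with*
$$\sum_{t=s+1}^{s+m}\sum_x\frac{(A_t(x)-A_{t-1}(x))^2}{w(x)}\le4\kappa\big(1+\sqrt\kappa\log_2(2m)\big)^2.$$

*Proof.* Let $f_t=\sqrt{A_t}$ and let $f^*=\max_{s\le t\le s+m}f_t$ pointwise. Omit records with $f^*(x)=0$. Squared Hellinger distance is at most relative entropy, so (P2) gives $\|f_t-f_u\|_2^2\le\Phi_t-\Phi_u$ for $u<t$.

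For $0\le i\le\log_2m$, define
$$g_i(x)^2=\sum_{1\le j\le m/2^i}\big(f_{s+j2^i}(x)-f_{s+(j-1)2^i}(x)\big)^2.$$
Telescoping gives $\|g_i\|_2^2\le\kappa$. The binary expansion of $t-s$ writes $f_t-f_s$ as a sum with at most one increment from each level $i$. Therefore $f^*\le f_s+\sum_ig_i$, and $\|f^*\|_2\le1+\sqrt\kappa\log_2(2m)$.

Take $w=(f^*)^2/\|f^*\|_2^2$. Since $|A_t-A_{t-1}|\le2f^*|f_t-f_{t-1}|$, the sum in the statement is at most $4\|f^*\|_2^2\|g_0\|_2^2$. ∎

**Lemma A.3.** *Let $M$ be an $m\times|D|$ matrix whose $k\times k$ minors are at most $c^md^k$ in absolute value for $1\le k\le m$, where $c\ge1$. Let $w$ be a positive distribution on $D$, let $\Delta$ be $|D|\times m$, and let $Z$ be $m\times m$. Put $X=\sum_{x,t}\Delta_{xt}^2/w(x)$ and $Y=\sum_{j,t}Z_{jt}^2$. Then*
$$|\det(M\Delta+Z)|^{1/m}\le c\sqrt e\,\Big(\frac{d\sqrt X}m+\sqrt{\frac Ym}\Big).$$

*Proof.* Let $W=\mathrm{diag}(w)$ and $\omega>0$. Write $M\Delta+Z=GH$, where
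$$G=\begin{pmatrix}MW^{1/2}&\omega I\end{pmatrix},\qquad H=\begin{pmatrix}W^{-1/2}\Delta\\Z/\omega\end{pmatrix}.$$
By Cauchy–Binet and Cauchy–Schwarz, $\det(GH)^2\le\det(GG^\top)\det(H^\top H)$. The AM–GM inequality for eigenvalues gives $\det(H^\top H)\le((X+Y/\omega^2)/m)^m$.

Expanding in principal minors, and using Cauchy–Binet again,
$$\det(GG^\top)=\sum_{k=0}^m\omega^{2(m-k)}\sum_{|P|=|S|=k}\det(M_{P,S})^2\prod_{x\in S}w(x).$$
Since $w$ is a distribution, $\sum_{|S|=k}\prod_{x\in S}w(x)\le1/k!\le e^m/m^k$. There are $\binom mk$ choices of $P$, so
$$\det(GG^\top)\le c^{2m}e^m(\omega^2+d^2/m)^m.$$
Thus $|\det(GH)|^{2/m}\le c^2e\,(\omega^2+d^2/m)(X+Y/\omega^2)/m$. The infimum over $\omega$ is the square of the claimed bound. ∎

*Proof of Theorem 2.2.* Fix $m\le T$. There are at least $T/(2m)$ disjoint runs of $m$ consecutive rounds. By (P3), one of them, $I=\{s+1,\dots,s+m\}$, has $\Phi_{s+m}-\Phi_s\le\kappa:=4mL/T$.

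For $j,t\in I$, let
$$M_{jx}=q_j(x),\qquad\Delta_{xt}=A_t(x)-A_{t-1}(x),\qquad Z_{jt}=z_t(j)-z_{t-1}(j).$$
By (P1), entry $(j,t)$ of $M\Delta+Z$ is $0$ when $j<t$, and is $y_t-q_t(A_{t-1})$ when $j=t$. The matrix is triangular, so
$$r:=\min_t|y_t-q_t(A_{t-1})|\le|\det(M\Delta+Z)|^{1/m}.$$

By (P2), $Y\le2\kappa/\lambda=4m\sigma^2$. By Lemma A.2, $\sqrt X\le2\sqrt\kappa+2\kappa\log_2(2m)$. Whenever $c$ and $d$ bound the minors of $M$ as in Lemma A.3, we obtain
$$r\le c\sqrt e\,\Big[d\Big(4\sqrt{\frac L{mT}}+\frac{8L\log_2(2m)}T\Big)+2\sigma\Big].\tag{6}$$
Taking $c=1$ and $d=d_m$ proves the bound for (4).

For (3), fix $x_0\in D$ and replace $M_{jx}$ by $q_j(x)-q_j(x_0)$. The columns of $\Delta$ sum to zero, so $M\Delta$ is unchanged. A $k\times k$ minor on columns $S$ now has absolute value $k!$ times the volume of a $k$-dimensional coordinate projection of $K_{S\cup\{x_0\}}$. That projection is covered by $2^m$ cubes of side $2\,\mathrm{opt}_m$. The minor is therefore at most $2^m(2m\,\mathrm{opt}_m)^k$.

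We may thus take $c=2$ and $d=2m\,\mathrm{opt}_m$. Under the condition in (3), inequality (6) gives
$$r\le2\sqrt e\,\Big(\frac8{\sqrt{1000}}+\frac{16}{1000}\Big)\mathrm{opt}_m+4\sqrt e\,\sigma\le\mathrm{opt}_m+7\sigma.\qquad∎$$

**Exact feedback.** Choose any $T$ rounds of the predictor in Section 2.3.3. Let $A_0,\dots,A_{T-1}$ be the distributions used in those rounds, and let $A_T=B$. Put $z_t=0$ and $\Phi_t=\mathrm{RE}(A_t\|U)$.

Properties (P1) and (P3) are immediate. Each $A_s$ minimizes $\mathrm{RE}(\cdot\|U)$ over a convex set containing the later ones, so (P2) is the Pythagorean inequality of [Csi75]. The proof above, with $Y=0$, shows that the $T$-th largest error is at most $R(T)$. A nonzero error requires a query linearly independent of the earlier ones, so there are at most $|D|$ of them. Summing (5) over $T\le|D|$ gives the stated bound.

## Appendix B: Proof of Theorem 2.4

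We show that an accurate generic mechanism forces $\mathrm{opt}_m$ to be small, and then apply Theorem 2.3.

Let $G$ be the competitor. Put $\varepsilon'=\varepsilon/\Lambda$, $\alpha'=\alpha+1/(\varepsilon'n)$ and $u=\varepsilon'\alpha'n$. We may assume $\alpha'\le1$, so that $1\le u\le n$. Let $m=\lceil54u^p\log_2n\rceil$, and fix $S$ with $|S|\le m+1$. All distances are in $\ell_\infty$.

**Lemma B.1.** *Every point of $K_S$ is within $\alpha'$ of the answer vector of a dataset with $n$ records.*

*Proof.* Given $A$ on $S$, take $\lfloor nA(x)\rfloor$ copies of each $x$. At most $m$ records remain. Draw them independently, in proportion to the fractional parts. By Hoeffding's inequality and a union bound, some outcome has error at most
$$\frac{\sqrt{2m\ln(4|Q|)}}n\le\frac{10u\ell}n=\frac{10\ell\varepsilon}\Lambda\,\alpha'\le\alpha'.\qquad∎$$

**Lemma B.2.** *Let $v\in K_S$. At most $V=2^{54u^p}$ points of $K_S$ can lie within $8\alpha'$ of $v$ and be pairwise more than $4\alpha'$ apart.*

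*Proof.* Round the points by Lemma B.1. The resulting vectors $v_i$ lie within $9\alpha'$ of $v$, and the balls $E_i$ of radius $\alpha'$ around them are disjoint. Accuracy gives $\Pr[G(v_i)\in E_i]\ge1/2$.

The segment from $v$ to $v_i$ splits into $g\le6\alpha'n$ steps of length at most $2/n$. Because $G$ is generic, privacy holds between its endpoints with parameter $g\varepsilon'\le6u$.

For $p=1$ this gives $\Pr[G(v)\in E_i]\ge e^{-6u}/2$. For $p=2$ the Rényi divergence of order two is at most $36u^2$, and Cauchy–Schwarz gives $\Pr[G(v)\in E_i]\ge e^{-36u^2}/4$. These probabilities sum to at most one. ∎

*Proof of Theorem 2.4.* Let $r\ge4\alpha'$ and $v\in K_S$. Among the points of $K_S$ within $2r$ of $v$, take a maximal set with pairwise distances above $r$. Shrink it towards $v$ by the factor $4\alpha'/r$. By convexity it remains in $K_S$, so by Lemma B.2 it has at most $V$ points. Hence the part of $K_S$ within $2r$ of $v$ is covered by $V$ balls of radius $r$ centered in $K_S$.

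The diameter of $K_S$ is at most $2$. Applying this step $\lfloor\log_2(1/\alpha')\rfloor\le\log_2n$ times covers $K_S$ by at most $2^m$ balls of radius $4\alpha'$. Since $S$ was arbitrary, $\mathrm{opt}_m\le4\alpha'$.

Take $T=\lceil1000\,mL\log_2(2m)\rceil$, so that $R(T)\le4\alpha'$. We have $TJ=O(u^pL\ell^3)$, and therefore $\sigma_T=O(u\Lambda/(\varepsilon n))=O(\alpha')$. Theorem 2.3 completes the proof. ∎

## Appendix C: Proof of Theorem 3.1

Let $k=\lceil\log_2N\rceil$, $\nu=N^{-3}$ and $c=1-\nu N$. Records are pairs $(u,x)\in\{0,1\}^k\times\{1,\dots,N\}$. There are three kinds of query.

- The *triggers* are $f_i(u,x)=c(2u_i-1)+\nu x$, for $1\le i\le k$.
- The *steps* are $g_j$, for $1\le j<N$. The value of $g_j$ is $1/2$ if $x<j$, $1$ if $x=j$, and $0$ if $x>j$.
- There are $N^{30}$ distinct constant queries. They have zero error, and measuring them does not change the fit.

Let $B_j$ consist of $n$ copies of $(0,j)$. Put $a=\varepsilon n/(8T)$. A query with error $s$ is selected with weight $e^{as}$, and the Laplace noise has scale $1/(2a)$. We distinguish three cases.

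**Case 1: $T\ge N-1$.** Between any two datasets, each of the $2T$ private steps has log-likelihood ratio at most $4a$ in absolute value, and so relative entropy at most $8a^2$. The two transcripts have relative entropy at most $(\varepsilon n)^2/(4T)=o(1)$.

The vectors $Q(B_1),\dots,Q(B_N)$ are pairwise at least $1$ apart. So for some $j$, the output on $B_N$ has error below $1/3$ for $B_j$ with probability at most $1/N$. By Pinsker's inequality, the algorithm succeeds on $B_j$ with probability $o(1)$.

In the remaining cases the dataset is $B_N$, on which every step has answer $0$. It suffices to show that every iterate has $g_{N-1}(A)\ge0.4$.

**Case 2: $T\le N-2$ and $a<25\ln N$.** Under $U$ all errors are at most $1$. While the fit is $U$, a round selects a nonconstant query with probability at most $2N\cdot N^{25}/N^{30}$. With probability $1-o(1)$ every iterate therefore equals $U$, and $g_{N-1}(U)=1/2$.

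**Case 3: $T\le N-2$ and $a\ge25\ln N$.** Draw in advance the noise for the first measurement of each nonconstant query, and write $\xi_i$ for that of $f_i$. With probability $1-o(1)$, the following all hold.

- All these noise values have magnitude at most $0.04$. Each fails with probability $e^{-0.08a}\le N^{-2}$.
- Each trigger is either *high*, meaning $\xi_i\ge0$, or *low*, meaning $\xi_i<-\nu N$. Each fails with probability at most $a\nu N\le1/N$.
- At least one trigger is low.

Condition on such noise values. Call a history *regular* if no nonconstant query has been measured twice and the measured steps are $g_1,\dots,g_t$, with $t=0$ unless a low trigger has been measured. We describe the fit $A$ after a regular history.

The residual of a measured trigger is
$$2c\Pr_A[u_i=1]-\nu(N-\mathbb E_Ax)-\xi_i.$$
The probabilities $\Pr_A[u_i=1]$ can be chosen independently of each other and of the law of $x$. A high trigger is therefore fitted exactly. A low trigger has $\Pr_A[u_i=1]=0$ and a residual in $(0,0.04]$ that increases with $\mathbb E_Ax$. In both cases its error is at most $0.04$.

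*Suppose no low trigger has been measured.* Every law of $x$ then permits an exact fit, and the required values of $\Pr_A[u_i=1]$ vary by at most $\nu N$ between laws. The entropy of $A$ is at most that of $x$ plus those of the bits. Comparing with the exact fit that is a product distribution with uniform $x$, we see that $x$ has entropy $\ln N-o(1)$ under $A$.

So the law of $x$ is within $o(1)$ of uniform in total variation. Every step has error at most $0.6$, and $g_{N-1}(A)\ge0.4$. Some trigger is still unmeasured. Its bit is unbiased by symmetry, so its error is at least $0.9$.

*Suppose a low trigger has been measured.* Moving mass from any $x>t+1$ to $x=t+1$ lowers the residuals of the low triggers and leaves the measured steps unchanged. So $A$ is supported on $x\le t+1$.

Let $\mu$ be the mass on $x\le t$, and suppose $\mu>0.1$. Let $i\le t$ be the largest value with positive mass. For $i\le j\le t$ we have $g_j(A)\ge\mu/2$, so $g_j$ has residual above $0.01$. Moving mass from $i$ to $t+1$ changes half the objective at rate at most
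$$0.04\,k\nu N-0.01<0,$$
which contradicts optimality. Hence $\mu\le0.1$.

It follows that $g_{t+1}$ has error at least $0.9$, earlier steps have error at most $0.1$, and later steps have error exactly $1/2$. Since $t\le N-3$, we have $g_{N-1}(A)=1/2$.

In both situations some query has error at least $0.9$, while every query that would make the history irregular has error at most $0.6$. A round breaks regularity with probability at most $2Ne^{-0.3a}\le2N^{-6.5}$. With probability $1-o(1)$ all histories are regular, and then every iterate has $g_{N-1}(A)\ge0.4$. ∎
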